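# Fitting Block Models in the Cut Norm in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large networks are commonly summarized by grouping their vertices into blocks and recording one density for each pair of blocks. The cut norm measures how well such a summary predicts the number of edges between any two vertex sets. The weak regularity lemma bounds this error in the worst case, but it does not say how to compete with the best summary of a given graph. We give a deterministic polynomial-time algorithm that does. For every symmetric matrix, every $k$ and every $\varepsilon\in(0,1]$, it returns at most $(1+\varepsilon)k$ blocks whose cut-norm error is $O(\varepsilon^{-1/2})$ times the best error achievable with $k$ blocks. No separation, balance or density condition is needed. Both the extra blocks and a polynomial loss in $1/\varepsilon$ are necessary: the ratio $\varepsilon^{-c}$ is NP-hard for an absolute constant $c>0$, even on simple bipartite graphs. The method also rounds any fractional $k$-clustering to a single partition with $(1+\varepsilon)k$ parts that loses $O(1/\varepsilon)$ for all dissimilarities of negative type at once, and this loss is optimal.

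**Keywords:** cut norm; weak regularity lemma; block model; graph summarization; number of blocks; oblivious rounding

## 1. Introduction

Relational data arise in social networks, biology and recommender systems. They are stored in an $n\times n$ matrix $A$ whose entry $A_{ij}$ records the interaction between objects $i$ and $j$. A block model compresses $A$ by dividing the objects into $k$ groups and using one number for each pair of groups. Entrywise error says little about the quality of this compression, because a random graph is entrywise far from its own expectation. The cut norm instead asks that the total weight between any two sets of objects be nearly preserved.

The cut norm is the standard distance in the theory of graphons (Lovász, 2012). The weak regularity lemma of Frieze and Kannan (1999) gives every graph a block model with error $\delta n^2$ and $2^{O(1/\delta^2)}$ blocks, and this number is optimal in the worst case (Conlon and Fox, 2012). Borgs et al. (2021) showed that the block model of least cut-norm error is a consistent estimator even for heavy-tailed sparse graphs. Klopp and Verzelen (2019) determined minimax rates in the cut distance. In data mining, Riondato et al. (2017) studied the same minimization under the name graph summarization.

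The computational question is how to find a block model that is nearly the best one for the graph at hand. Algorithmic regularity lemmas, including a recent faster one (arXiv:2612.09343), guarantee the worst-case size even when a few blocks would suffice. Fox, Lovász and Zhao (2017) compete with the best Szemerédi partition into $k$ parts, but their running time is not polynomial in $k$. The estimator of Borgs et al. is defined by minimizing over partitions. Clustering the rows by $k$-means or $k$-median, as Riondato et al. do, gives constant ratios for entrywise errors. For the cut norm, comparison with the entrywise $\ell_1$ norm gives the ratio $O(\sqrt n)$. Work on clustering in the spectral norm (Kumar and Kannan, 2010; Awasthi and Sheffet, 2012; Sinop, 2016) concerns a different objective, and its sharper guarantees assume separated clusters or orthonormal data. We know of no earlier polynomial-time algorithm with a constant ratio in the cut norm, even when $O(k)$ blocks are allowed.

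We determine when a constant ratio is possible. Our contributions are the following.

- **Approximation.** With $k+t$ blocks, where $0\le t\le k$, we achieve the ratio $O(\sqrt{k/(t+1)})$ against the best $k$-block model. This is a constant for $(1+\varepsilon)k$ blocks and $O(\sqrt k)$ for $k$ blocks. It also yields weak regular partitions of nearly minimum size.
- **Hardness.** With $(1+\varepsilon)k$ blocks, the ratio $\varepsilon^{-c}$ is NP-hard. Hence the best polynomial-time ratio is $\varepsilon^{-\Theta(1)}$ unless P = NP. With $k$ blocks, every constant ratio is NP-hard.
- **Oblivious rounding.** A solution of the standard clustering linear program can be rounded without looking at the distances. One partition with $k+t$ parts loses a factor $O(k/(t+1))$ simultaneously for all $\ell_1$, Euclidean and squared Euclidean distances. The factor is optimal.

Our proofs use several known ideas. The relaxation rests on Grothendieck's inequality, used algorithmically as in Alon and Naor (2006) and Tropp (2009). The dimension reduction uses the filtering of Lin and Vitter (1992). The potential is a scale-free form of the barrier of Batson, Spielman and Srivastava (2012), and swaps guided by a spectral potential appear in Allen-Zhu et al. (2021). The pairing of centers adapts the local search analyses of Arya et al. (2004) and Gupta and Tangwongsan (2008). The main new step uses the $t$ spare centers to make every swap small enough for the barrier to behave linearly.

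Section 2 states the problem. Section 3 defines a computable measure of fit and bounds it on both sides. Section 4 gives the two algorithms, Section 5 gives the hardness result, and Section 6 concludes. All proofs are in the appendices.

## 2. Model and problem

### 2.1. Block models and the cut norm

Let $A$ be a real symmetric $n\times n$ matrix with rows $a_1,\dots,a_n$. For a real matrix $F$, define
$$\|F\|_\square=\max_{I,J}\Big|\sum_{i\in I,\,j\in J}F_{ij}\Big|,\qquad \|F\|_{\infty\to1}=\max_{\|s\|_\infty\le1}\|Fs\|_1 .$$
Both norms are invariant under transposition, and $\|F\|_\square\le\|F\|_{\infty\to1}\le4\|F\|_\square$. Multiplying the rows by random signs and applying Khintchine's inequality gives
$$\|F\|_{\infty\to1}\ge\tfrac12\sum_j|F_{\cdot j}|. \tag{1}$$
Here $|\cdot|$ is the Euclidean norm. We write $\|\cdot\|$ for the spectral norm, $v^{\otimes2}=vv^\top$, and $|v|_G=(v^\top Gv)^{1/2}$ for $G\succeq0$.

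**Definition 1 (Block model).** A matrix $B$ is a *$k$-block model* if there is a partition of $[n]$ into at most $k$ parts such that $B$ is constant on $S\times S'$ for all parts $S,S'$. We set
$$\mathrm{OPT}_k(A)=\min\{\|A-B\|_\square: B\text{ is a }k\text{-block model}\}.$$

We identify a partition with its averaging matrix $P$. It has $P_{ij}=1/|S|$ when $i$ and $j$ lie in the same part $S$, and $P_{ij}=0$ otherwise. Thus $P$ is a doubly stochastic orthogonal projection, and $PAP$ is the block model of empirical densities.

### 2.2. Problem statement

Given $A$ and integers $k\ge1$ and $0\le t\le k$, we seek a partition $P$ with at most $k+t$ parts for which $\|A-PAP\|_\square$ is a small multiple of $\mathrm{OPT}_k(A)$. The running time must be polynomial in $n$ and $k$ together.

The letters $C$ and $c$ denote positive absolute constants, which may change between statements and are not optimized. In the algorithms we follow the usual convention of treating eigendecompositions and semidefinite programs as polynomial-time operations over the reals.

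## 3. Test statistic

We first rewrite the error of a partition as a convex function of its averaging matrix. We then relax the set of averaging matrices to obtain a computable statistic.

### 3.1. Ideal statistic

For a nonnegative $n\times n$ matrix $x$, let $F_x$ be the $n^2\times n$ matrix whose row $(i,j)$ is $x_{ij}(a_i-a_j)^\top$. Define
$$\Phi(x)=\|F_x\|_{\infty\to1}=\max_{\|s\|_\infty\le1}\sum_{i,j}x_{ij}\,|\langle a_i-a_j,s\rangle| .$$

**Lemma 1 (Pairwise form of the error).** For every partition $P$ and every block model $B$ on that partition,
$$\|A-PAP\|_\square\le2\|A-PA\|_{\infty\to1}\le2\Phi(P)\le16\|A-B\|_\square .$$

Thus the minimum of $\Phi(P)$ over partitions with at most $k$ parts equals $\mathrm{OPT}_k(A)$ up to constants. This is the ideal statistic.

### 3.2. Practical statistic

Let $\mathcal L_k$ be the feasible region of the standard clustering linear program. It consists of the nonnegative matrices $x$ for which there is $y\in\mathbb R^n$ with
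$$\sum_jx_{ij}=1\ \text{ for all }i,\qquad x_{ij}\le y_j\ \text{ for all }i,j,\qquad\sum_jy_j\le k .$$
A partition $P$ with at most $k$ parts lies in $\mathcal L_k$, with $y_j=P_{jj}$. To evaluate $\Phi$ approximately, we use the factorization form of Grothendieck's inequality (see Alon and Naor, 2006; Tropp, 2009).

**Fact 1.** For a real matrix $F$, let $\gamma(F)$ be the minimum of $\frac12(\sum p+\sum q)$ over vectors $p,q$ such that
$$\begin{pmatrix}\operatorname{diag}p&F\\F^\top&\operatorname{diag}q\end{pmatrix}\succeq0 .$$
Then $\|F\|_{\infty\to1}\le\gamma(F)\le1.8\,\|F\|_{\infty\to1}$.

Our statistic is
$$T_k=\min_{x\in\mathcal L_k}\gamma(F_x). \tag{2}$$
Since $F_x$ is linear in $x$, this is one semidefinite program in $(x,y,p,q)$.

**Theorem 1 (Behavior when $k$ blocks fit).** For every $A$ and $k$, we have $T_k\le15\,\mathrm{OPT}_k(A)$.

**Theorem 2 (Behavior when $k+t$ blocks do not fit).** For every $A$ and $0\le t\le k$,
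$$T_k\ge c\sqrt{\frac{t+1}{k}}\;\mathrm{OPT}_{k+t}(A).$$
The factor is sharp up to a constant. If $n\ge\max(2,3t+1)$ is a power of two and $k=n-2t-1$, then some $n\times n$ matrix satisfies $0<T_k\le C\sqrt{(t+1)/k}\;\mathrm{OPT}_{k+t}(A)$.

A large value of $T_k$ therefore certifies that no $k$-block model fits. A small value certifies that a slightly larger model does, and the next section constructs that model.

## 4. Algorithms

Both algorithms embed the objects in Euclidean space, reduce the dimension, and run a local search. The last two steps are provided by the following lemmas.

**Lemma 2 (Dimension reduction).** Let $x\in\mathcal L_k$, and let $p_{ij}\ge0$ be positive whenever $x_{ij}>0$. Put $p_i=\sum_jp_{ij}$. Suppose that vectors $b_1,\dots,b_n$ satisfy
$$\sum_{i,j:\,x_{ij}>0}\frac{x_{ij}^2}{p_{ij}}\,(b_i-b_j)^{\otimes2}\preceq I. \tag{3}$$
Then one can compute an orthogonal projection $\Pi$ of rank at most $4k$ such that $\sum_ip_i^{-1}(b_i-\Pi b_i)^{\otimes2}\preceq32I$.

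**Lemma 3 (One clustering for all directions).** Let $r\in\{1,2\}$, $x\in\mathcal L_k$, $0\le t\le k$ and $d\le4k$. Suppose that $b_1,\dots,b_n\in\mathbb R^d$ satisfy
$$\sum_{i,j}x_{ij}\,|b_i-b_j|_G^r\le(\operatorname{tr}G)^{r/2}\qquad\text{for all }G\succeq0. \tag{4}$$
Then a deterministic polynomial-time algorithm finds $c_1,\dots,c_n\in\mathbb R^d$, taking at most $k+t$ distinct values, such that
$$\max_{|z|\le1}\sum_i|\langle b_i-c_i,z\rangle|^r\le C\Big(\frac{k}{t+1}\Big)^{r/2}.$$

Condition (4) implies that each quadratic form $G$ has its own good clustering. Lemma 3 replaces all of these by a single clustering.

### 4.1. Cut-Fit algorithm

**Algorithm 1 (Cut-Fit).** *Input:* $A$, $k$, $t$. *Output:* a partition with at most $k+t$ parts.

1. If $A$ has at most $k$ distinct rows, group equal rows and stop.
2. Find a feasible solution of (2) with $p,q>0$ and value at most $2T_k$. Divide $A$, $p$ and $q$ by $4T_k$.
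3. Set $b_i=(\operatorname{diag}q)^{-1/2}a_i$, and compute $\Pi$ by Lemma 2.
4. Apply Lemma 3 with $r=1$ to the points $\Pi b_i$. Group the objects that receive the same center.

**Theorem 3 (Guarantee for Cut-Fit).** Algorithm 1 runs in deterministic polynomial time, and its output satisfies
$$\|A-PAP\|_\square\le C\sqrt{\frac{k}{t+1}}\;T_k\le15\,C\sqrt{\frac{k}{t+1}}\;\mathrm{OPT}_k(A).$$
In particular, $t=\lfloor\varepsilon k\rfloor$ gives at most $(1+\varepsilon)k$ blocks and the ratio $O(\varepsilon^{-1/2})$.

The guarantee is purely multiplicative, so it remains informative for sparse graphs. If $k$ is unknown, we can try $k=1,2,\dots$ and stop when the statistic becomes small.

**Corollary 1 (Nearly smallest weak regular partitions).** For $\delta\ge0$, let $K(\delta)$ be the least $k$ with $\mathrm{OPT}_k(A)\le\delta$, and let $\hat k$ be the least $k$ with $T_k\le15\delta$. Algorithm 1, run with $\hat k$ and $t=\lfloor\varepsilon\hat k\rfloor$, returns at most $(1+\varepsilon)K(\delta)$ parts with error $O(\delta/\sqrt\varepsilon)$.

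**Corollary 2 (Agnostic estimation).** Draw a graph with independent edges, mean adjacency matrix $\Theta$, and expected number of edges $m$. Let an adversary then change at most $m'$ vertex pairs, producing $A$. With probability at least $1-2e^{-n}$, the output for $t=\lfloor\varepsilon k\rfloor$ satisfies
$$\|PAP-\Theta\|_\square\le C\varepsilon^{-1/2}\big(\mathrm{OPT}_k(\Theta)+\sqrt{mn}+n+m'\big).$$

The sampling term is $o(m)$ whenever the average degree diverges, however uneven the degrees are.

### 4.2. Oblivious rounding algorithm

A dissimilarity $\rho$ on $[n]$ has *negative type* if $\rho(i,j)=|\varphi(i)-\varphi(j)|^2$ for some map $\varphi$ into Euclidean space. Examples include squared Euclidean and kernel distances, Euclidean distances, and $\ell_1$ distances.

Write $\langle x,\rho\rangle=\sum_{i,j}x_{ij}\rho(i,j)$. For a partition $P$ and a squared Euclidean $\rho$, the quantity $\langle P,\rho\rangle$ is twice the $k$-means cost. For a metric $\rho$, it is within a factor two of the $k$-median cost.

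**Algorithm 2 (Oblivious rounding).** *Input:* $x\in\mathcal L_k$ and $t$. *Output:* a partition with at most $k+t$ parts.

1. Form $L=\sum_{i,j}x_{ij}(\mathbf e_i-\mathbf e_j)^{\otimes2}$, where the $\mathbf e_i$ are the standard basis vectors.
2. Set $b_i=(L+\eta I)^{-1/2}\mathbf e_i$, with $\eta>0$ as specified in Appendix A.5.
3. Compute $\Pi$ by Lemma 2 with $p=x$.
4. Apply Lemma 3 with $r=2$ to the points $\Pi b_i$. Group the objects that receive the same center.

**Theorem 4 (Optimal oblivious rounding).** For $0\le t\le k$, Algorithm 2 runs in deterministic polynomial time, and its output satisfies
$$\langle P,\rho\rangle\le\frac{Ck}{t+1}\,\langle x,\rho\rangle\qquad\text{for every }\rho\text{ of negative type}.$$
For every $k$ and $t$, there is an $x\in\mathcal L_k$ for which no partition with at most $k+t$ parts achieves a factor below $(k+t)/(t+1)$.

**Remark 1 (Clustering with many views).** Let $\rho_1,\dots,\rho_m$ have negative type, and suppose that some $k$-partition has cost at most $v_a$ under $\rho_a$ for every $a$. A linear program finds an $x\in\mathcal L_k$ that meets the same bounds. Theorem 4 then gives one partition with at most $(1+\varepsilon)k$ parts and cost $O(v_a/\varepsilon)$ in every view. The loss does not depend on the number of views.

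## 5. Hardness of approximation

The next result shows that the form of Theorem 3 is forced.

**Theorem 5 (Extra blocks are necessary).** There are $c,\varepsilon_0>0$ such that the following statements hold, even for adjacency matrices of simple bipartite graphs.

1. For each fixed $\varepsilon\in(0,\varepsilon_0)$, it is NP-hard to find a model with at most $(1+\varepsilon)k$ blocks and error at most $\varepsilon^{-c}\,\mathrm{OPT}_k(A)$.
2. With at most $k$ blocks, every constant ratio is NP-hard. For each fixed $\zeta\in(0,1)$, no polynomial-time algorithm achieves the ratio $2^{(\log n)^{1-\zeta}}$ unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\operatorname{polylog}n})$.

The reduction exploits cancellation. If $m$ residual rows have orthogonal sign patterns on the same columns, their joint cost is of order $\sqrt m$ times the cost of one row. A good partition must therefore make the supports of its residual rows overlap, and this encodes agreement between labels.

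## 6. Conclusion

Block models can be fitted in the cut norm within a constant factor once any fixed fraction of extra blocks is allowed. Unless P = NP, this is impossible without extra blocks. The same local search gives an optimal oblivious rounding of the clustering linear program.

Some quantitative questions remain. The exponent $1/2$ is sharp for our relaxation, but our NP-hardness result gives only some positive exponent. With exactly $k$ blocks, there is a gap between $O(\sqrt k)$ and the bound in Theorem 5. Our constants are also far too large for the guarantee to be of direct practical use.

## Appendix A. Technical proofs

### A.1. Proofs of Lemma 1 and Theorem 1

Write $A-PAP=(A-PA)+P(A-AP)$. The matrix $P$ is a contraction in $\ell_1$, and $A-AP=(A-PA)^\top$. This gives the first inequality.

Fix $s$ with $\|s\|_\infty\le1$, and put $f=As$ and $g=Bs$. The vector $g$ is constant on each part. Hence
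$$\|f-Pf\|_1\le\sum_{i,j}P_{ij}|f_i-f_j|\le\sum_{i,j}P_{ij}\big(|f_i-g_i|+|f_j-g_j|\big)=2\|f-g\|_1 .$$
Maximizing over $s$ gives $\|A-PA\|_{\infty\to1}\le\Phi(P)\le8\|A-B\|_\square$, which proves Lemma 1.

For an optimal $k$-block model with partition $P$, Fact 1 now gives $T_k\le1.8\,\Phi(P)\le15\,\mathrm{OPT}_k(A)$. ∎

### A.2. Proof of Lemma 2

Let $\tilde Y$ have rows $b_i/\sqrt{p_i}$. If its rank is at most $4k$, take the projection onto its row space. Otherwise let $\Pi$ project onto its top $4k$ right singular vectors. It suffices to show that $\sigma_{4k}(\tilde Y)^2\le32$.

Put $R_i=\sum_jx_{ij}|\Pi(b_i-b_j)|$. By Cauchy–Schwarz and (3),
$$\sum_i\frac{R_i^2}{p_i}\le\sum_{i,j:\,x_{ij}>0}\frac{x_{ij}^2}{p_{ij}}|\Pi(b_i-b_j)|^2\le\operatorname{tr}\Pi=4k .$$
By Markov's inequality and $x_{ij}\le y_j$, the set $N_i=\{j:|\Pi(b_i-b_j)|\le2R_i\}$ has $y$-mass at least $1/2$.

Scan the indices in increasing order of $R_i$. Select $i$ if $N_i$ is disjoint from the sets of all previously selected indices. At most $2k$ indices are selected, and every $i$ has a selected index $i'$ with $|\Pi(b_i-b_{i'})|\le4R_i$.

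The matrix with rows $\Pi b_{i'}/\sqrt{p_i}$ has rank at most $2k$. Its squared Frobenius distance from $\tilde Y\Pi$ is at most $16\cdot4k$. The Eckart–Young theorem gives $2k\,\sigma_{4k}(\tilde Y)^2\le64k$. ∎

### A.3. Proof of Lemma 3

We use the constant-factor algorithms and integrality gap bounds for $k$-median (Charikar et al., 2002) and $k$-means (Ahmadian et al., 2020), in the following form.

**Fact 2.** There is an absolute constant $\alpha\ge1$ with the following property. Given $r\in\{1,2\}$, an integer $k$ and Euclidean points $v_1,\dots,v_n$, a deterministic polynomial-time algorithm finds $o_1,\dots,o_n$, taking at most $k$ values, such that
$$\sum_i|v_i-o_i|^r\le\alpha\min_{x\in\mathcal L_k}\sum_{i,j}x_{ij}|v_i-v_j|^r.$$

By (4), for every $G\succ0$ we can therefore compute a *reference clustering* with at most $k$ centers and
$$\sum_i|b_i-o_i|_G^r\le\alpha(\operatorname{tr}G)^{r/2}. \tag{5}$$
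If $t<10^8$, the reference clustering for $G=I$ already proves the lemma. Assume now that $t\ge10^8$, and put $D=10^{-8}t\in[1,k]$. Let $\psi$ be the potential of Lemma 4 in Appendix B.

**Step 1. States.** We keep a list of exactly $k+t$ labelled centers. Centers may coincide or serve no point. Each point $i$ has a center $c_i$, a residual $e_i=b_i-c_i$, and a scale $\pi_i$.

For $r=2$, all scales equal $1$. For $r=1$, the scales are free positive numbers, and we also allow $\pi_i=0$ when $e_i=0$, with the convention $0/0=0$. Define
$$M=\sum_i\frac{e_i^{\otimes2}}{\pi_i},\qquad\sigma=\sum_i\pi_i,\qquad
\Gamma=\begin{cases}\psi(M),&r=2,\\ \sqrt{\sigma\,\psi(M)},&r=1.\end{cases}$$
Since $\psi(M)\ge\|M\|$, we have $\sum_i|\langle e_i,z\rangle|^r\le\Gamma$ for $|z|\le1$. For $r=1$ this uses Cauchy–Schwarz.

Start from the reference clustering for $G=I$, with $\pi_i=|e_i|$ if $r=1$. Then $\Gamma=O(k)$, because $\psi(M)\le2\operatorname{tr}M$. We will show that whenever
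$$\Gamma>12\cdot10^4\,\alpha\,(k/D)^{r/2}, \tag{6}$$
one of at most $2k$ computable moves lowers $\log\Gamma$ by at least $1/(4k)$. The algorithm repeatedly makes the best of these moves. After $O(k\log k)$ moves, (6) fails and the lemma follows.

**Step 2. Prices.** Take $G_1,G_2$ from Lemma 4 at the current $M$, and put $G=G_1+G_2/100$. For a residual $e$ with scale $\pi$, define
$$g(e,\pi)=|e|_{G_1}^2,\qquad h(e,\pi)=|e|_{G_2}^2\qquad(r=2),$$
$$g(e,\pi)=\frac12\Big(\frac{|e|_{G_1}^2}{\pi}+\frac\pi\sigma\Big),\qquad h(e,\pi)=\frac12\Big(\frac{|e|_{G_2}^2}{\pi}+\frac\pi\sigma\Big)\qquad(r=1).$$
Over the current state, $g$ and $h$ each sum to $1$.

Call $g+h/100$ the *price*. Whenever we reassign a point, we give it the scale of least price. A residual $e$ then has price $|e|_G^2$ for $r=2$, and price $|e|_G\sqrt{1.01/\sigma}$ for $r=1$. In both cases, the square root of this price satisfies the triangle inequality.

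Let $\mathrm{cur}_i$ be the current price of point $i$, so that $\sum_i\mathrm{cur}_i=1.01$. Compute a reference clustering for $G$, and let $\mathrm{ref}_i$ be the price of assigning $i$ to $o_i$. Lemma 4 gives $\operatorname{tr}G\le11k/(D\psi(M))$. Together with (5) and (6), this yields
$$\sum_i\mathrm{ref}_i\le12\alpha(k/D)^{r/2}/\Gamma\le10^{-4}.$$

For each reference center $o$, let $\nu(o)$ be a nearest current center in the norm $|\cdot|_G$. Since $|o_i-\nu(o_i)|_G\le|o_i-c_i|_G$, the triangle inequality shows that assigning $i$ to $\nu(o_i)$ has price at most
$$w_i=\big(\sqrt{\mathrm{cur}_i}+2\sqrt{\mathrm{ref}_i}\big)^2 .$$
We have $w_i\ge\max(\mathrm{cur}_i,\mathrm{ref}_i)$. Cauchy–Schwarz gives
$$\sum_i(w_i-\mathrm{cur}_i)\le4\cdot10^{-4}+4\sqrt{1.01\cdot10^{-4}}\le0.05. \tag{7}$$
In particular, $\sum_iw_i\le2$.

**Step 3. Moves.** Apply Lemma 5 of Appendix B to the two clusterings, the map $\nu$ and the weights $w_i$. Each resulting pair $(J,s)$ defines the following move.

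- Delete the center $s$.
- If $J$ is a set, open its reference center and assign $J$ to it. If $J$ is a share of a point $i$, open a center at $b_i$ and assign $i$ to it, at price zero.
- Assign every other point $i$ that was served by $s$ to $\nu(o_i)$. This center is still present, by Lemma 5(d).

For a move, let $\Delta_+,\sigma_+,g_+,h_+$ be the sums of $e^{\otimes2}/\pi$, $\pi$, $g$ and $h$ over the new states of the reassigned points. Let $\Delta_-,\sigma_-,g_-,h_-$ be the same sums over their old states. When $J$ is one of the $m_i$ shares of $i$, count only a fraction $1/m_i$ of the old state of $i$. The new state satisfies
$$M'\preceq M+\Delta_+-\Delta_-,\qquad\text{and, if }r=1,\quad\sigma'\le\sigma+\sigma_+-\sigma_- .$$

The piece $J$ and the points served by $s$ each have weight at most $8/t$. Hence $g_\pm+h_\pm/100\le16/t$, and so
$$\operatorname{tr}\big((G_1+G_2)\Delta_\pm\big)\le3200/t\le10^{-4}/D .$$
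Lemma 4 therefore applies. For $r=1$ we combine it with $\sigma'/\sigma\le\exp((\sigma_+-\sigma_-)/\sigma)$. In both cases,
$$\Gamma'\le\Gamma\exp(1.02\,g_+-0.98\,g_-). \tag{8}$$

**Step 4. Averaging over the moves.** The pieces cover each point exactly once. Each point is also displaced by a deletion at most twice. Summing over the moves, we get $\sum g_-\le3$ and $\sum h_-\le3$. By (7), the total price removed minus the total price added is at least
$$\sum_i\mathrm{cur}_i-\sum_i\mathrm{ref}_i-2\sum_i(w_i-\mathrm{cur}_i)\ge0.9 .$$
It follows that $\sum(g_--g_+)\ge0.9-0.03$, and hence $\sum g_+\le3$. Therefore
$$\sum(0.98\,g_--1.02\,g_+)\ge0.87-0.02\cdot6\ge\tfrac12 .$$
There are at most $2k$ moves. By (8), one of them has $\Gamma'\le\Gamma e^{-1/(4k)}$. ∎

### A.4. Proofs of Theorems 2 and 3

**Part 1. The guarantee.** If the algorithm stops in its first step, then $PAP=A$. Otherwise $T_k>0$. Indeed, $F_x=0$ forces each class of equal rows to have $y$-mass at least one, which allows at most $k$ classes.

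After the rescaling, $\sum p\le1$ and $\sum q\le1$. The Schur complement in Fact 1 gives $F_x^\top(\operatorname{diag}p)^{-1}F_x\preceq\operatorname{diag}q$, which is (3). For every $G\succeq0$ on the range of $\Pi$, Cauchy–Schwarz gives
$$\sum_{i,j}x_{ij}|\Pi(b_i-b_j)|_G\le\Big(\sum_{i,j}p_{ij}\Big)^{1/2}\Big(\sum_{i,j}\frac{x_{ij}^2}{p_{ij}}|\Pi(b_i-b_j)|_G^2\Big)^{1/2}\le\sqrt{\operatorname{tr}G}.$$
Thus Lemmas 2 and 3 apply.

Fix $s$ with $\|s\|_\infty\le1$, and put $z=(\operatorname{diag}q)^{1/2}s$. Then $|z|\le1$ and $(As)_i=\langle b_i,z\rangle$. By Lemma 2 and Cauchy–Schwarz, $\sum_i|\langle b_i-\Pi b_i,z\rangle|\le\sqrt{32}$.

The vector $v$ with $v_i=\langle c_i,z\rangle$ is constant on each part. Lemma 3 now gives
$$\|(I-P)As\|_1=\|(I-P)(As-v)\|_1\le2\|As-v\|_1\le2\sqrt{32}+2C\sqrt{k/(t+1)} .$$
Since $k/(t+1)\ge1/2$, the first term is absorbed into the second. Undoing the rescaling and applying Lemma 1 and Theorem 1 proves Theorem 3. Since $PAP$ is a $(k+t)$-block model, the inequality in Theorem 2 follows.

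**Part 2. Sharpness.** Let $A$ be the symmetric Sylvester–Hadamard matrix of order $n$, and let $k=n-2t-1$. It has $n>k$ distinct rows, so $T_k>0$. Set
$$x=(1-\beta)I+\frac\beta n\mathbf 1\mathbf 1^\top,\qquad\beta=\frac{n-k}{n-1}. \tag{9}$$
This matrix has trace $k$ and lies in $\mathcal L_k$. For $\|s\|_\infty\le1$ we have $\|As\|_1\le n^{3/2}$. Hence $\Phi(x)\le2\beta n^{3/2}$, and $T_k=O((t+1)\sqrt n)$.

A partition $P$ with at most $k+t$ parts has $n-m$ parts for some $m\ge t+1$. At most $2m$ indices lie in parts that are not singletons. Each column of $(I-P)A$ therefore has squared length at most $2m$. These squared lengths sum to $nm$, because $AA^\top=nI$. So the lengths sum to at least $n\sqrt{m/2}$.

By (1) and Lemma 1, $\mathrm{OPT}_{k+t}(A)=\Omega(n\sqrt{t+1})$. Since $k\le n$, this proves the last claim of Theorem 2. ∎

### A.5. Proof of Theorem 4

**Part 1. The guarantee.** Let $Y=(L+\eta I)^{-1/2}$, whose rows are the $b_i$. Then
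$$\sum_{i,j}x_{ij}(b_i-b_j)^{\otimes2}=YLY\preceq I.$$
This gives (3) with $p=x$ and $p_i=1$. It also gives (4) with $r=2$ for the projected points.

By Lemmas 2 and 3, the matrix $Y$ is within spectral distance $\sqrt{32}+\sqrt{Ck/(t+1)}$ of a matrix whose rows are constant on each part. Hence $\|(I-P)Y\|^2\le u$, where $u=C'k/(t+1)$ does not depend on $\eta$. Equivalently,
$$I-P\preceq u(L+\eta I).$$

Choose $\eta<1/(2un)$, and also smaller than every positive eigenvalue of $L$. Let $f$ be the indicator of a connected component of the graph with Laplacian $L$. Then $f^\top(I-P)f\le u\eta n<1/2$. If this component split a part, the left side would be at least $1/2$. Therefore $I-P$ vanishes on $\ker L$.

On the orthogonal complement of $\ker L$ we have $\eta I\preceq L$. It follows that $I-P\preceq2uL$. For every $f\in\mathbb R^n$,
$$\sum_{i,j}P_{ij}(f_i-f_j)^2=2f^\top(I-P)f\le4u\sum_{i,j}x_{ij}(f_i-f_j)^2 .$$
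Summing over the coordinates of $\varphi$ proves the guarantee.

**Part 2. Sharpness.** Take $n=k+t+1$ and $x$ as in (9), so that $\beta=(t+1)/(k+t)$. Any partition with at most $k+t$ parts has a unit vector $f$ with $Pf=0$. For $\rho(i,j)=(f_i-f_j)^2$, we get $\langle P,\rho\rangle=2$ and $\langle x,\rho\rangle\le2\beta$. ∎

### A.6. Proofs of Corollaries 1 and 2

Theorem 1 gives $\hat k\le K(\delta)$. Theorem 3 bounds the error by $C\varepsilon^{-1/2}T_{\hat k}$. This proves Corollary 1.

For Corollary 2, let $A^0$ be the graph before the changes. For fixed sets $I,J$, the sum of $A^0-\Theta$ over $I\times J$ is a sum of independent centered variables. They are bounded by $2$ and have total variance at most $4m$. By Bernstein's inequality, the absolute value of the sum is at most $C(\sqrt{mn}+n)$, except with probability $2e^{-3n}$.

A union bound over the $4^n$ pairs $I,J$ gives
$$\|A-\Theta\|_\square\le C(\sqrt{mn}+n)+2m'$$
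with probability at least $1-2e^{-n}$. Now use $\mathrm{OPT}_k(A)\le\mathrm{OPT}_k(\Theta)+\|A-\Theta\|_\square$, Theorem 3 and the triangle inequality. ∎

### A.7. Proof of Theorem 5

A label cover instance consists of a bipartite graph $(U,V,E)$, label sets $\Sigma_U$ and $\Sigma_V$, and maps $\phi_e:\Sigma_U\to\Sigma_V$. A labelling $\lambda$ satisfies $e=(u,v)$ if $\phi_e(\lambda(u))=\lambda(v)$. We use the following standard consequence of the PCP theorem and parallel repetition (Raz, 1998; Feige, 1998).

**Fact 3.** There is $\kappa\in(0,1]$ such that, for every $\ell$, a 3CNF formula of size $N$ can be mapped in time $N^{O(\ell)}$ to a label cover instance with the following properties.

- The degrees are $3^\ell$ on $U$ and $5^\ell$ on $V$, and $|\Sigma_U|=7^\ell$, $|\Sigma_V|=2^\ell$.
- If the formula is satisfiable, some labelling satisfies every edge.
- Otherwise, every labelling satisfies at most a fraction $2^{-\kappa\ell}$ of the edges.

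**Step 1. The graph.** Let $\ell\ge2$ be even, and put $h=8^\ell$. For $w\in U\cup V$, let $d_w$ be its degree, which is a perfect square. Give the edges $e$ at $w$ distinct rows $H^w_e\in\{\pm1\}^h$ of a Hadamard matrix of order $h$. Set
$$K=64^\ell|E|,\qquad N_0=5h^2|E|K,\qquad W=N_0h|E|,\qquad N_1=5hW .$$

The left side of our graph contains:

- one *light* vertex $e$ for each $e\in E$;
- a class $X_{e,a}$ of $N_0$ vertices for each $e\in E$ and $a\in\Sigma_U$.

The right side contains:

- a class $Z_e$ of $N_1$ vertices for each $e\in E$;
- a class $Z_{w,a,j}$ of $N_0\sqrt{d_w}$ vertices for each $w\in U\cup V$, each label $a$ of $w$, and each $j\in[h]$.

The light vertex $e=(u,v)$ is adjacent to all of $Z_e$. It is also adjacent to all of $Z_{w,a,j}$ whenever $w\in\{u,v\}$ and $H^w_e(j)=1$. It has no other neighbors.

A vertex of $X_{e,a}$ has the same neighbors as $e$, except that adjacency is complemented on the classes $Z_{u,a,j}$ and $Z_{v,\phi_e(a),j}$ for all $j\in[h]$.

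Call all vertices other than the light ones *heavy*. Two heavy vertices have the same *type* if they have the same heavy neighbors. Let $k$ be the number of types and $A$ the adjacency matrix. Since $|U|+|V|\le|E|$, the number of classes is at most $(7^\ell+1+56^\ell)|E|\le K$. Hence $k\le K$. The graph has size $N^{O(\ell)}$.

**Step 2. Satisfiable formulas.** Let $\lambda$ satisfy every edge. Replace each light vertex $e=(u,v)$ by a twin of the vertices in $X_{e,\lambda(u)}$. The resulting adjacency matrix $B$ is a $k$-block model.

The difference $A-B$ consists of a submatrix $F$, with rows indexed by $E$, and its transpose. Row $e$ of $F$ equals $H^w_e(j)$ on $Z_{w,\lambda(w),j}$ for both endpoints $w$ of $e$, and is zero elsewhere. For $y\in[-1,1]^E$, orthogonality and Cauchy–Schwarz give
$$\|F^\top y\|_1=\sum_wN_0\sqrt{d_w}\,\Big\|\sum_{e\ni w}y_eH^w_e\Big\|_1\le\sum_wN_0\sqrt{d_w}\cdot h\sqrt{d_w}=2W .$$
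Thus $\mathrm{OPT}_k(A)\le4W$.

**Step 3. Structure of a good partition.** Put $g=2^{\kappa\ell/4}/64\le h$. Suppose that a block model $B$ with at most $k+|E|/2$ parts has $\|A-B\|_\square\le gW$. We will show that the formula is satisfiable.

Consider any family of disjoint vertex pairs $(i,i')$, each lying within one part. Let $F$ have the rows $a_i-a_{i'}$. Rows $i$ and $i'$ of $B$ are equal, so
$$\|F\|_{\infty\to1}\le\|A-B\|_{\infty\to1}\le4gW. \tag{10}$$

First, at least $k$ parts contain heavy vertices. We use the pigeonhole argument that Qing (2026) applies to under-fitted latent class models in the spectral norm. If fewer than $k$ parts contained heavy vertices, each type would place at least $N_0/k$ vertices in one of them, and two types would choose the same part. These two types differ on an entire class of at least $N_0$ columns. Pairing their vertices would give $\|F\|_{\infty\to1}\ge N_0^2/k\ge5hW$, contradicting (10).

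Second, a light vertex $e$ can share its part only with vertices of the classes $X_{e,a}$. Any other vertex differs from $e$ on all $N_1$ columns of $Z_e$, so that single pair would contradict (10).

The light vertices therefore lie in distinct parts, and at most $|E|/2$ parts contain no heavy vertex. Hence there is a set $E'\subseteq E$ with $|E'|\ge|E|/2$ such that each $e\in E'$ shares its part with a vertex of some class $X_{e,\lambda_e}$.

**Step 4. Decoding.** Say that $e=(u,v)\in E'$ *proposes* the label $\lambda_e$ to $u$ and the label $\phi_e(\lambda_e)$ to $v$. Let $n_{w,a}$ be the number of edges that propose $a$ to $w$, and put $f_{w,a}=n_{w,a}/d_w$.

Form $F$ from the pairs found at the end of Step 3. Each of its columns in $Z_{w,a,j}$ has exactly $n_{w,a}$ nonzero entries, all equal to $\pm1$. By (1) and (10),
$$\tfrac12N_0h\sum_{w,a}\sqrt{d_w\,n_{w,a}}\le4gW .$$
This is equivalent to
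$$\sum_{e=(u,v)\in E'}\Big(f_{u,\lambda_e}^{-1/2}+f_{v,\phi_e(\lambda_e)}^{-1/2}\Big)\le8g|E| .$$
At least $|E|/4$ of these summands are at most $32g$. For each such edge, both frequencies are at least $(32g)^{-2}$.

Since $\sum_af_{w,a}\le1$, we can label the vertices independently so that $w$ receives $a$ with probability at least $f_{w,a}$. The expected fraction of satisfied edges is then at least
$$\tfrac14(32g)^{-4}=4\cdot2^{-\kappa\ell}.$$
By Fact 3, the formula is satisfiable.

**Step 5. Parameters.** We have shown that a satisfiable formula gives $\mathrm{OPT}_k(A)\le4W$. For an unsatisfiable formula, every model with at most $k+|E|/2$ blocks has error greater than $gW$. The gap is $2^{\kappa\ell/4}/256$.

Given $\varepsilon$, take the largest even $\ell$ with $2\varepsilon\cdot64^\ell\le1$. Then $\varepsilon k\le|E|/2$, and the gap is $\Omega(\varepsilon^{-\kappa/24})$. This proves the first statement with $c=\kappa/25$. Since $\varepsilon$ is arbitrary, it also rules out every constant ratio with $k$ blocks.

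Finally, take $\ell$ of order $(\log N)^m$, where $m$ is a fixed integer with $1/(m+1)<\zeta$. The reduction runs in quasi-polynomial time, and $\log n=O((\log N)^{m+1})$. The gap $2^{\Omega(\ell)}$ then exceeds $2^{(\log n)^{1-\zeta}}$ for large $N$. ∎

## Appendix B. Technical lemmas

Let $d\le4k$ and $1\le D\le k$. For a nonzero $d\times d$ matrix $M\succeq0$, let $\psi(M)$ be the unique $u>\|M\|$ such that
$$\operatorname{tr}(I-M/u)^{-1}=d+D.$$
Set $\psi(0)=0$.

**Lemma 4 (The potential is almost linear).** We have $\|M\|\le\psi(M)\le2\operatorname{tr}M$. For $M\ne0$, one can compute $G_1,G_2\succ0$ with
$$\operatorname{tr}(G_1M)=\operatorname{tr}(G_2M)=1,\qquad\operatorname{tr}(G_1+G_2)\le\frac{11k}{D\,\psi(M)},$$
and with the following property. If $\Delta_\pm\succeq0$ satisfy $\operatorname{tr}((G_1+G_2)\Delta_\pm)\le10^{-4}/D$, and $0\preceq M'\preceq M+\Delta_+-\Delta_-$, then
$$\psi(M')\le\psi(M)\exp\big(1.02\operatorname{tr}(G_1\Delta_+)-0.98\operatorname{tr}(G_1\Delta_-)\big).$$

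**Lemma 5 (A family of small swaps).** Let $1\le t\le k$ and $\theta=8/t$. Suppose that each point $i$ has a center $c_i$ in a set of $k+t$ current centers, a center $o_i$ in a set of at most $k$ reference centers, and a weight $w_i\ge0$. Assume that $\sum_iw_i\le2$, and let $\nu$ map reference centers to current centers.

A *piece* is either a set of points with a common reference center and total weight at most $\theta$, or one of $m_i=\lceil w_i/\theta\rceil$ equal shares of a point with $w_i>\theta$. One can efficiently construct at most $2k$ pairs $(J,s)$, each consisting of a piece and a current center, such that:

- (a) the pieces cover every point exactly once, with shares counted fractionally;
- (b) the points served by $s$ have total weight at most $\theta$;
- (c) each current center occurs in at most two pairs;
- (d) $\nu(o_i)\ne s$ for every $i\notin J$ with $c_i=s$.

### B.1. Proof of Lemma 4

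**Step 1. The two quadratic forms.** Let $u=\psi(M)$. In terms of the eigenvalues $\mu_j$ of $M$,
$$D=\sum_j\frac{\mu_j}{u-\mu_j}\le\frac{\operatorname{tr}M}{u-\|M\|}.$$
Hence $u\le\|M\|+\operatorname{tr}M/D\le2\operatorname{tr}M$.

Put $X=M/u$, $R=(I-X)^{-1}$ and $\Lambda=\operatorname{tr}(R^2X)$. Since $R=I+RX$, we have $\operatorname{tr}(RX)=D\le\Lambda$ and $\operatorname{tr}R^2=d+D+\Lambda$. Define
$$G_1=\frac{R^2}{u\Lambda},\qquad G_2=\frac{R}{uD}.$$
Then $\operatorname{tr}(G_1M)=\operatorname{tr}(G_2M)=1$, and
$$\operatorname{tr}(G_1+G_2)\le\frac{2d/D+3}{u}\le\frac{11k}{Du}.$$

**Step 2. A resolvent bound.** Let $\omega=10^{-3}$, and let $H_\pm\succeq0$ satisfy $\operatorname{tr}(RH_\pm)\le\omega$. Put $E_\pm=R^{1/2}H_\pm R^{1/2}$ and $E=E_+-E_-$. Then $\|E\|\le\omega$, and
$$I-X-H_++H_-=R^{-1/2}(I-E)R^{-1/2}\succ0.$$
Moreover, $(I-E)^{-1}\preceq I+E+2E^2$ and $E^2\preceq2E_+^2+2E_-^2\preceq2\omega(E_++E_-)$. Taking the trace against $R$ gives
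$$\operatorname{tr}(I-X-H_++H_-)^{-1}\le d+D+(1+4\omega)\operatorname{tr}(R^2H_+)-(1-4\omega)\operatorname{tr}(R^2H_-). \tag{11}$$

**Step 3. Rescaling.** Let $\xi_\pm=\operatorname{tr}(G_1\Delta_\pm)$, $a=1.02\,\xi_+$, $b=0.98\,\xi_-$ and $s=e^{b-a}$. Since $a,b\le\omega$, and $e^z\le1+z+z^2$ for $|z|\le1$, we have
$$s\le1+(1+\omega)b-(1-\omega)a,\qquad1-\omega\le s\le1+2\omega .$$
Therefore $sM'/u\preceq X+H_+-H_-$, where
$$H_+=(1+2\omega)(bX+\Delta_+/u),\qquad H_-=(1-\omega)(aX+\Delta_-/u).$$
We have $\operatorname{tr}(RH_+)=(1+2\omega)D\,(b+\operatorname{tr}(G_2\Delta_+))\le\omega$, and similarly $\operatorname{tr}(RH_-)\le\omega$. So (11) applies, and its last two terms sum to
$$\Lambda\big[(1+4\omega)(1+2\omega)(b+\xi_+)-(1-4\omega)(1-\omega)(a+\xi_-)\big].$$
This is nonpositive, because
$$(1+4\omega)(1+2\omega)\le1.02\,(1-4\omega)(1-\omega)\qquad\text{and}\qquad1.02\,(b+\xi_+)\le\xi_-+a.$$
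Thus $sM'/u\prec I$ and $\operatorname{tr}(I-sM'/u)^{-1}\le d+D$. It follows that $\psi(M')\le u/s$. ∎

### B.2. Proof of Lemma 5

**Step 1. Pieces.** Discard the reference centers that serve no point. Split every point of weight greater than $\theta$ into its shares, each of which has weight in $(\theta/2,\theta]$. Make every other point a singleton piece. Within each reference cluster, repeatedly merge two pieces of weight at most $\theta/2$.

At the end, each reference cluster has at most one piece of weight at most $\theta/2$. At most $4/\theta=t/2$ pieces in total have larger weight. Hence there are at most $k+t/2\le2k$ pieces, and (a) holds. At most $t/2$ reference clusters have more than one piece.

**Step 2. Matched centers.** Call a current center *overloaded* if its points have total weight greater than $\theta$. There are at most $t/4$ such centers.

Call a current center $s$ *matched* if it is not overloaded, its preimage under $\nu$ is a single reference center $o$, and the cluster of $o$ is a single piece. Pair $s$ with that piece. Property (d) holds for this pair, because any point outside the piece has $o_i\ne o$.

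If there are $m$ matched centers, then at most $k-m+t/2$ pieces remain unpaired.

**Step 3. Spare centers.** Call a current center *spare* if it is not overloaded and has no preimage under $\nu$. Every center that is not spare falls into one of four cases:

- it is overloaded, which holds for at most $t/4$ centers;
- it is matched, which holds for $m$ centers;
- it has one preimage, whose cluster has several pieces, which holds for at most $t/2$ centers;
- it has at least two preimages, which holds for at most $(k-m)/2$ centers.

The number of spare centers is therefore at least
$$k+t-\frac t4-m-\frac t2-\frac{k-m}2=\frac12\Big(k-m+\frac t2\Big).$$
Pair the remaining pieces with spare centers, using each at most twice. Properties (b), (c) and (d) hold by the definition of a spare center. ∎
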